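# Optimal convergence rates of the expected loss in multistage stochastic programming with Lipschitz cost-to-go functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how small the expected loss of an $M$-stage stochastic programming problem can be made with trees of $n$ scenarios. The distribution of the data is known and has a finite moment of some order $a>1$, and each cost-to-go function is Lipschitz in the latest observation. Let $k_2,\dots,k_M$ be the dimensions of the observations and $k$ their sum. First, the rate $n^{-1/k+1/(ka)}$, obtained by Šmíd under a uniform bound on the conditional tails, is improved to $n^{-1/k}$. Second, if the feasible sets have boundedly many elements, random trees with signed weights attain the rate $n^{-1/2-1/\kappa}$, where $\kappa=2\prod_{i=2}^M(1+k_i/2)-2$. For uniformly bounded feasible sets and objectives Hölder in the decision, the same holds up to an explicit power of $\ln n$. Finally, all three rates, including the logarithm, are optimal in the worst case among adaptive randomized methods that inspect the cost in $n$ scenarios. In the finite case, optimality is proved when the permitted number of decisions exceeds a constant depending on $M$.

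**Keywords** Multistage stochastic programming · Expected loss · Discretization · Multilevel Monte Carlo · Lower bounds

## 1 Introduction

A multistage stochastic programming problem (MSSPP) is usually solved on a finite tree of scenarios. The size of the tree limits what can be computed, so it is important to know how good the decisions obtained from $n$ scenarios can be.

### 1.1 Expected loss

Following Pflug (2001) and Šmíd (2009), we judge an approximation by its *expected loss*, the amount by which the true expected cost of its decisions exceeds the optimal value. At each stage, the decision is computed on a new tree rooted at the observed history.

Šmíd (2009, Theorem 3) assumes that each cost-to-go function is Lipschitz in the latest observation. He also assumes that the conditional marginal tails are $O(x^{-a})$, $a>1$, uniformly in the history. He constructs schemes with at most $n$ scenarios whose loss is

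$$O\big(n^{-\frac1k+\frac1{ka}}\big),\qquad k=k_2+\dots+k_M,\tag{1}$$

where $k_i$ is the dimension of the $i$-th observation.

We keep his Lipschitz condition and replace the tail condition by one unconditional moment of order greater than one. This is weaker: it admits a Gaussian random walk, for instance, whose conditional tails have no uniform bound. Put

$$\kappa=2\prod_{i=2}^M\Big(1+\frac{k_i}2\Big)-2,\qquad \gamma=\sum_{i=2}^{M}\Big(1-\prod_{j=i}^M\frac2{k_j+2}\Big).\tag{2}$$

We obtain the following rates (Theorem 3) and matching worst-case lower bounds (Theorem 4 and its Corollary).

| | Further assumption | Expected loss |
|---|---|---|
| (I) | none | $n^{-1/k}$ |
| (II) | at most $A$ feasible decisions at each stage | $n^{-1/2-1/\kappa}$ |
| (III) | feasible sets of at most linearly growing diameter, objectives Hölder in the decision | $(\ln^\gamma n/n)^{1/2+1/\kappa}$ |

The lower bound in (II) needs $A$ to exceed a constant depending on $M$. The rates (II) and (III) are faster than $n^{-1/2}$ for every fixed horizon and dimension, even if the data have infinite variance. For three scalar observations, the exponent in (1) is below $1/3$, whereas $1/2+1/\kappa=27/38$.

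Rate (I) is attained by schemes of the kind used by Šmíd. Rates (II) and (III) use random trees in which some weights are negative. As in (1), only scenarios are counted. The work of building a tree from the known distribution, and of minimizing on it, is not.

### 1.2 Discretization

The exponent $1/k$ is that of optimal quantization (Graf and Luschgy 2000). Pflug and Pichler (2026) obtain it for the nested distance of quantized trees, assuming that the conditional laws are Lipschitz in the history and have uniformly bounded quantization constants. Case (I) needs neither assumption. Conditional sampling has a sample size bound of order $\varepsilon^{-2(M-1)}$ for accuracy $\varepsilon$, up to logarithms (Shapiro 2006).

The best exponents known to us for an arbitrary number of nonsmooth stages come from the multilevel method of Heinrich (1998) and Giles (2008). It was applied to repeatedly nested expectations by Syed and Wang (2023), Sun et al. (2026) and Şen et al. (2026). The last paper reaches the error $n^{-1/2}$ up to logarithms. These methods require only samples of the process, and they do not use Lipschitz dependence on the data. Faster rates are available for a single nesting under smoothness assumptions (Bartuska et al. 2024; Chen et al. 2025). For one integral of a Lipschitz function on a cube, the optimal randomized rate $n^{-1/2-1/k}$ is due to Bakhvalov (1959). It corresponds to $M=2$ in (II).

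Our main contribution is the exponent $1/2+1/\kappa$ for $M\ge3$, with its lower bound. The construction combines quantization, Monte Carlo correction of a deterministic rule, importance sampling, and recursive multilevel differences like those of Sun et al. (2026). Its point is that, for accuracy $\delta$ at a node of stage $i$, most children need only the much coarser accuracy $\delta^{2/(k_{i+1}+2)}$. Iterating this relation produces the product in (2). The lower bound nests Bakhvalov's bump construction through the stages. It also uses the truncated second moment method of detection theory (see Ingster and Suslina 2003).

## 2 Approximation of the MSSPP

We write $\|\cdot\|$ for the $l_1$ norm and $\bar x_i=(x_1,\dots,x_i)$. The problem is the one studied by Šmíd (2009).

**Definition 1** Let $M\ge2$, let $\xi_1$ be constant, and let $\xi_i\in\mathbb R^{k_i}$, $2\le i\le M$, be random vectors. Denote by $P_i(\cdot|v)$ the conditional law of $\xi_{i+1}$ given $\bar\xi_i=v$. Given a cost $g_M(\bar x_M,\bar\xi_M)$ and feasible sets $\mathcal X_i(\bar x_{i-1},v)\subset\mathbb R^{d_i}$, the MSSPP is defined by $G_M=g_M$ and

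$$g_{i-1}(\bar x_{i-1},v)=\min_{x_i\in\mathcal X_i(\bar x_{i-1},v)}G_i(\bar x_i,v),\qquad 1\le i\le M,$$

$$G_i(\bar x_i,v)=\int g_i(\bar x_i,v,z)\,P_i(dz|v),\qquad 1\le i\le M-1.$$

Its optimal value is $g_0$.

We assume the following for all feasible decisions:

(a) the integrals above are finite and the minima are attained;

(b) the minima in the approximating problems (4) below are attained, which is automatic if they are taken over finite sets;

(c) $|g_i(\bar x_i,v,z)-g_i(\bar x_i,v,z')|\le K_i\|z-z'\|$ for $1\le i\le M-1$;

(d) $\mathbb E\|\bar\xi_M\|^a<\infty$ for some $a>1$.

Conditions (a)–(c) are Šmíd's. His tail condition implies (d) for every exponent between $1$ and his tail index. All functions, sets of decisions and selected minimizers are taken to depend measurably on their arguments.

We need (a)–(c) only for histories in Borel sets $V_i$ with $\mathbb P(\bar\xi_i\in V_i)=1$. By removing null sets backwards in $i$, we arrange that $P_i(\{z:(v,z)\in V_{i+1}\}|v)=1$ for each $v\in V_i$. From now on, a history of stage $i$ is an element of $V_i$.

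The rate will depend on the number of decisions that have to be compared.

**Definition 2** Let $0<\varepsilon\le1$ and $1\le H\le\infty$. Sets $\mathcal Y_i(\bar x_{i-1},v)\subset\mathcal X_i(\bar x_{i-1},v)$, $i\le M-1$, are *$(\varepsilon,H)$-nets* if each has at most $e^H$ elements (no restriction if $H=\infty$) and

$$\min_{x_i\in\mathcal Y_i(\bar x_{i-1},v)}G_i(\bar x_i,v)\le g_{i-1}(\bar x_{i-1},v)+\varepsilon(1+\|v\|).\tag{3}$$

In each of our three cases, nets can be chosen without evaluating the cost. The conditions concern only the stages $i\le M-1$.

(I) *No further assumption.* Take $\mathcal Y_i=\mathcal X_i$ and $H=\infty$.

(II) *Each $\mathcal X_i(\bar x_{i-1},v)$ has at most $A$ elements.* Take $\mathcal Y_i=\mathcal X_i$ and $H=\max\{1,\ln A\}$.

(III) *For some $R\ge1$ and $0<\alpha\le1$, the set $\mathcal X_i(\bar x_{i-1},v)$ has diameter at most $R(1+\|v\|)$, and $G_i(\bar x_{i-1},\cdot,v)$ is $\alpha$-Hölder on it with constant $R$.* Take a maximal $(\varepsilon/R)^{1/\alpha}(1+\|v\|)$-separated subset. It satisfies (3), and by comparison of volumes it has at most $(1+2R(R/\varepsilon)^{1/\alpha})^{d_i}$ elements. Thus $H=O(\ln(e/\varepsilon))$.

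**Definition 3** A *tree* rooted at a history of stage $M$ is a single leaf. A tree rooted at a history $v$ of stage $i<M$ is a finite list of children $(v,z_s)$, not necessarily distinct. Each child carries a weight $\pi_s\in\mathbb R$ and a tree rooted at that child. The approximating problem is given by $\tilde g_{M-1}=g_{M-1}$ at the leaves and

$$\tilde G_i(\bar x_i)=\sum_s\pi_s\,\tilde g_i^{\,s}(\bar x_i),\qquad \tilde g_{i-1}(\bar x_{i-1})=\min_{x_i\in\mathcal Y_i(\bar x_{i-1},v)}\tilde G_i(\bar x_i),\tag{4}$$

where $\tilde g_i^{\,s}$ is computed on the $s$-th subtree. A *scheme* $\Pi$ assigns a possibly random tree to each history. It has *at most $n$ atoms* if all these trees have at most $n$ leaves.

We call a scheme *ordinary* if $\mathcal Y_i=\mathcal X_i$ and the children and weights of every node form a nonrandom probability distribution determined by the history of that node. These are the approximation schemes of Šmíd (2009).

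## 3 Expected loss in the MSSPP

A *policy* chooses feasible decisions $x_i$ as functions of $\bar\xi_i$ and of random numbers independent of the process. A scheme defines a policy as follows. At stage $i<M$, a tree rooted at $\bar\xi_i$ is drawn with fresh random numbers, and $x_i$ is any minimizer in (4). The last decision involves no expectation and is chosen optimally.

**Definition 4** The expected loss of a policy is $\eta=\mathbb Eg_M(\bar x_M,\bar\xi_M)-g_0$, where the expectation includes the random numbers. For the policy of a scheme $\Pi$ we write $\eta_\Pi$.

The first lemma is a version of Šmíd (2009, Lemma 1).

**Lemma 1** *For every policy,*

$$\eta=\sum_{i=1}^M\mathbb E\big[G_i(\bar x_i,\bar\xi_i)-g_{i-1}(\bar x_{i-1},\bar\xi_i)\big],$$

*and every bracket is nonnegative.*

*Proof* Nonnegativity follows from feasibility. Along the policy,

$$g_M-g_0=\sum_{i=1}^M(G_i-g_{i-1})+\sum_{i=1}^{M-1}(g_i-G_i).$$

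By (c), $|g_i-G_i|\le K_i\big(\|\xi_{i+1}\|+\mathbb E(\|\xi_{i+1}\|\mid\bar\xi_i)\big)$, which is integrable. Moreover, $g_i-G_i$ has mean zero given $\bar\xi_i$ and the random numbers. □

**Lemma 2** *Let the $\mathcal Y_i$ be $(\varepsilon,H)$-nets. For a tree rooted at $v$ and a feasible $\bar x_{i-1}$, put*

$$D_i=\sup_{x_i\in\mathcal Y_i(\bar x_{i-1},v)}|\tilde G_i(\bar x_i)-G_i(\bar x_i,v)|.$$

*Then $|\tilde g_{i-1}-g_{i-1}|\le D_i+\varepsilon(1+\|v\|)$. With $D_i$ evaluated along the policy of $\Pi$,*

$$\eta_\Pi\le\sum_{i=1}^{M-1}\mathbb E\big[2D_i+\varepsilon(1+\|\bar\xi_i\|)\big].$$

*Proof* The minima of $\tilde G_i$ and $G_i$ over $\mathcal Y_i$ differ by at most $D_i$. At a minimizer of $\tilde G_i$ we therefore have $G_i\le\min_{\mathcal Y_i}G_i+2D_i$. Now apply (3) and Lemma 1. □

## 4 Numerical integration from inexact values

In this section, $P$ is a distribution on $\mathbb R^d$ with a finite moment of order $a>1$, and

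$$\sigma(P)=\frac{2^ad}{a-1}\Big(1+\Big(\int\|z\|^a\,dP\Big)^{1/a}\Big).$$

We start with a form of Pierce's lemma (see Graf and Luschgy 2000, Sect. 6). The proof is included because its explicit map depends measurably on $P$.

**Lemma 3** *For $0<h\le1$ there is a Borel map $\phi:\mathbb R^d\to\mathbb R^d$ with at most $(4/h)^d$ values such that $\int\|z-\phi(z)\|\,dP\le h\,\sigma(P)$.*

*Proof* Let $r=\lceil1/h\rceil$ and $\Phi(t)=1-(1+t)^{1-a}$. For $t\ge0$, let $t'$ be the largest of the points $\Phi^{-1}(j/r)$, $0\le j<r$, not exceeding $t$. Then

$$h\ge\Phi(t)-\Phi(t')\ge(a-1)(1+t)^{-a}(t-t').$$

Put $s=1+(\int\|z\|^adP)^{1/a}$. Define $\phi$ by replacing each coordinate $z^\nu$ by $\operatorname{sign}(z^\nu)\,s\,(|z^\nu|/s)'$. There are at most $(2r-1)^d\le(4/h)^d$ values. The error bound follows from $\int(1+|z^\nu|/s)^a\,dP\le2^a$. □

Fix $0<\delta\le1$ and $1\le H\le\infty$, and write $\|Y\|_{2H}$ for the $L^{2H}$ norm of a random variable. Let $f$ be $K$-Lipschitz on a Borel set $V$ with $P(V)=1$. Its exact values are not available. Instead, for $z\in V$ and $t\in[\delta,1]$, we can draw a random variable $F_t(z)$, with law measurable in $z$, such that

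$$\|F_t(z)-f(z)\|_{2H}\le C_0\,t\,S(z).\tag{5}$$

Here $C_0\ge1$, and $S\ge0$ is a known $P$-integrable function. The draws may be biased. Put

$$U=1+K\sigma(P)+\int S\,dP,\qquad h_*=(\delta^2/H)^{1/(d+2)}.$$

Let $h=2^L\delta$, where $L\ge0$ is the largest integer with $2^L\delta\le\max\{\delta,h_*\}$, and let $t_l=2^{-l}h$. Note that

$$\max\{\delta,h_*/2\}\le h\le1.\tag{6}$$

**Theorem 1** *There is a linear combination $I$ of draws $F_{t_l}(z)$, $0\le l\le L$, such that*

$$\Big\|I-\int f\,dP\Big\|_{2H}\le25\,C_0\,\delta\,U.\tag{7}$$

*The number of draws with accuracy $t_l$ is at most*

$$(4^d+8)(l+1)^2\,4^{-l}h^{-d}.\tag{8}$$

*The points and coefficients are generated from $P,V,S,K,a,\delta,H$ alone. If $H=\infty$, they form a nonrandom probability distribution with at most $(4/\delta)^d$ atoms.*

*Proof* Take $\phi$ from Lemma 3. Let $\Omega_1,\dots,\Omega_m$ be its level sets of positive probability, and let $p_j=P(\Omega_j)$. Define

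$$u(z)=1+K\|z-\phi(z)\|/h+S(z),\qquad \bar U=\int u\,dP\le U,\qquad u_j=\frac1{p_j}\int_{\Omega_j}u\,dP.$$

Choose $\zeta_j\in\Omega_j\cap V$ with $u(\zeta_j)\le u_j$. The set of such points has positive probability. For $z\in\Omega_j$, put

$$\zeta(z)=\zeta_j,\qquad w(z)=\frac{u(z)+u_j}{2\bar U}.$$

Then $w$ is a positive probability density with respect to $P$. Since $\phi(z)=\phi(\zeta(z))$, for $P$-almost all $z$ we have

$$|f(z)-f(\zeta(z))|+hS(z)+hS(\zeta(z))\le h\big(u(z)+u(\zeta(z))\big)\le2hU\,w(z).\tag{9}$$

Suppose first that $h_*\le\delta$, which includes the case $H=\infty$. Then $h=\delta$, and we take $I=\sum_jp_jF_\delta(\zeta_j)$. By (5) and (9), the norm of its error is at most

$$\int\big(|f(z)-f(\zeta(z))|+C_0\delta S(\zeta(z))\big)\,dP\le2C_0\delta U.$$

Now suppose that $h_*>\delta$. Put

$$N_l=\lceil(l+1)^24^{L-l}H\rceil,\qquad n_j=\lceil N_0p_ju_j/\bar U\rceil.$$

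Draw independent points $Z_{l,s}$ with law $w\,dP$, and set

$$\begin{aligned}
I={}&\sum_{j=1}^m\frac{p_j}{n_j}\sum_{s=1}^{n_j}F_h(\zeta_j)
+\frac1{N_0}\sum_{s=1}^{N_0}\frac{F_h(Z_{0,s})-F_h(\zeta(Z_{0,s}))}{w(Z_{0,s})}\\
&+\sum_{l=1}^L\frac1{N_l}\sum_{s=1}^{N_l}\frac{F_{t_l}(Z_{l,s})-F_{t_{l-1}}(Z_{l,s})}{w(Z_{l,s})}.
\end{aligned}\tag{10}$$

Every occurrence of $F$ is a new draw, and the draws are independent given the points.

*Bias.* The functions $f_t(z)=\mathbb EF_t(z)$ satisfy $|f_t-f|\le C_0tS$, so they are integrable. The expectation of (10) telescopes to $\int f_\delta\,dP$. Hence $|\mathbb EI-\int f\,dP|\le C_0\delta U$.

*Fluctuation.* For independent $Y_s$ and $1\le H<\infty$, symmetrization, Khintchine's inequality and Minkowski's inequality give

$$\Big\|\sum_s(Y_s-\mathbb EY_s)\Big\|_{2H}^2\le8H\sum_s\|Y_s\|_{2H}^2.\tag{11}$$

We apply this to the summands of (10), after subtracting the constant $f(\zeta_j)$ from each draw in the first sum. The squared norms of the terms of that sum add up to at most

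$$\sum_j\frac{(C_0hp_ju_j)^2}{n_j}\le\frac{(C_0hU)^2}{N_0}.$$

By (5) and (9), each fraction in the second sum has norm at most $2C_0hU$. This holds conditionally on its point, and therefore also unconditionally. In the third sum, the numerator has conditional norm at most $3C_0t_lS(Z_{l,s})$, so the fraction has norm at most $6C_0t_lU$. Since $t_l^2=4^{L-l}\delta^2$, we obtain

$$\|I-\mathbb EI\|_{2H}^2\le8H\cdot36\,C_0^2U^2\sum_{l=0}^L\frac{t_l^2}{N_l}\le288\,(C_0\delta U)^2\sum_{l\ge0}\frac1{(l+1)^2}\le(24\,C_0\delta U)^2.$$

This proves (7).

*Number of draws.* As $h\le h_*$, we have $4^LH=Hh^2/\delta^2\le h^{-d}$. Thus $N_l\le2(l+1)^24^{-l}h^{-d}$. With $N_{L+1}=0$, accuracy $t_0$ is used at most $m+3N_0+N_1$ times, and accuracy $t_l$, $l\ge1$, is used $N_l+N_{l+1}$ times. This gives (8). □

## 5 Upper bound and convergence rates of the expected loss

For $1\le i\le M$, put

$$\lambda_i=1-\prod_{j=i+1}^M\frac2{k_j+2},\qquad\gamma_i=\lambda_i+\dots+\lambda_M,\qquad\lambda=\lambda_1.$$

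Then $\lambda_M=0$, all $\lambda_i$ are less than $1$, $\gamma_1=\gamma$, and

$$\lambda_i=\frac{k_{i+1}+2\lambda_{i+1}}{k_{i+1}+2},\qquad\frac1{2\lambda}=\frac12+\frac1\kappa.\tag{12}$$

**Theorem 2** *Assume (a)–(d), and let $(\varepsilon,H)$-nets be given. There is a scheme $\Pi$ with at most*

$$C\min\{\varepsilon^{-k},\,H^\gamma\varepsilon^{-2\lambda}\}\tag{13}$$

*atoms such that $\eta_\Pi\le C'\varepsilon$, whichever minimizers are chosen in (4). The constant $C$ depends only on $M$ and the $k_i$. The constant $C'$ depends also on the $K_i$, $a$ and $\mathbb E\|\bar\xi_M\|^a$. The trees depend on the cost only through the constants $K_i$ and the sets $V_i$.*

*Proof* Put $S_M=0$ and

$$S_i(v)=1+\|v\|+K_i\,\sigma(P_i(\cdot|v))+\int S_{i+1}(v,z)\,P_i(dz|v).$$

By (d) and Jensen's inequality, $\mathbb ES_i(\bar\xi_i)$ is bounded in terms of the quantities listed for $C'$. We remove from $V_i$ the null set on which $S_i=\infty$. This preserves the properties of the sets $V_i$.

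*The trees.* We define trees $T_i(v,\delta)$ by backward induction, for accuracies $\delta=2^j\varepsilon\le1$, $j\ge0$. The tree $T_M(v,\delta)$ is a leaf. For $i<M$, take the rule of Theorem 1 with

$$d=k_{i+1},\quad P=P_i(\cdot|v),\quad V=\{z:(v,z)\in V_{i+1}\},\quad S=S_{i+1}(v,\cdot),\quad K=K_i.$$

Each occurrence of $F_t(z)$ in the rule becomes a child $(v,z)$. Its weight is its coefficient in the rule, and its subtree is a new copy of $T_{i+1}((v,z),t)$. The scheme $\Pi$ assigns $T_i(v,\varepsilon)$ to $v$.

The points $\zeta_j$ can be chosen measurably in $v$. Indeed, a Borel set whose nonempty sections have positive measure under a Borel probability kernel admits a Borel selection (Kechris 1995, Corollary 18.7).

*The error.* Let $C_i=51^{M-i}$. We claim that on $T_i(v,\delta)$, for each fixed feasible $\bar x_{i-1}$,

$$\|\tilde g_{i-1}(\bar x_{i-1})-g_{i-1}(\bar x_{i-1},v)\|_{2H}\le C_i\,\delta\,S_i(v).\tag{14}$$

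For $i=M$ both sides vanish. Assume (14) for $i+1$, and fix $x_i\in\mathcal Y_i(\bar x_{i-1},v)$. The function $f=g_i(\bar x_i,v,\cdot)$ is $K_i$-Lipschitz. The values $\tilde g_i(\bar x_i)$ of the subtrees satisfy (5) with $C_0=C_{i+1}$, and $U\le S_i(v)$. Theorem 1 gives

$$\|\tilde G_i(\bar x_i)-G_i(\bar x_i,v)\|_{2H}\le25\,C_{i+1}\delta S_i(v).$$

If $H<\infty$, then $D_i^{2H}$ is bounded by the sum of the $2H$-th powers of at most $e^H$ such errors. Since $e^{1/2}<2$,

$$\|D_i\|_{2H}\le50\,C_{i+1}\delta S_i(v).\tag{15}$$

If $H=\infty$, the tree is nonrandom and (15) is immediate. Finally, $\varepsilon(1+\|v\|)\le\delta S_i(v)$, so Lemma 2 yields (14).

The tree used at stage $i$ is drawn with fresh random numbers. Hence (15), with $\delta=\varepsilon$, holds conditionally on $\bar\xi_i$ and the earlier decisions. By Lemma 2,

$$\eta_\Pi\le2\varepsilon\sum_{i=1}^{M-1}C_i\,\mathbb ES_i(\bar\xi_i).$$

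*The size.* Let $\mathcal N_i(\delta)$ be the largest possible number of leaves of $T_i(v,\delta)$. Below, $C$ depends only on $M$ and the $k_i$ and may change from line to line. We have $\mathcal N_M=1$, and (8) gives

$$\mathcal N_i(\delta)\le Ch^{-k_{i+1}}\sum_{l=0}^L(l+1)^24^{-l}\,\mathcal N_{i+1}(2^{-l}h).\tag{16}$$

All the accuracies $2^{-l}h$ are at least $\delta$. By induction, $\mathcal N_i(\delta)\le C\delta^{-k_{i+1}-\dots-k_M}$.

For the second bound, assume that $\mathcal N_{i+1}(t)\le CH^{\gamma_{i+1}}t^{-2\lambda_{i+1}}$. Because $\lambda_{i+1}<1$, the series $\sum_l(l+1)^24^{-l(1-\lambda_{i+1})}$ converges. Therefore (16), (6) and (12) give

$$\mathcal N_i(\delta)\le CH^{\gamma_{i+1}}h^{-k_{i+1}-2\lambda_{i+1}}\le CH^{\gamma_{i+1}}(H/\delta^2)^{\lambda_i}=CH^{\gamma_i}\delta^{-2\lambda_i}.$$

In both bounds the exponents are largest for $i=1$, which proves (13). □

**Theorem 3** *Assume (a)–(d). There are schemes $\Pi^n$ with at most $n$ atoms such that, for any choice of solutions of the approximating problems,*

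$$\eta_{\Pi^n}=\begin{cases}
O\big(n^{-1/k}\big)&\text{in case (I)},\\[2pt]
O\big(n^{-1/2-1/\kappa}\big)&\text{in case (II)},\\[2pt]
O\big((\ln^\gamma n/n)^{1/2+1/\kappa}\big)&\text{in case (III)}.
\end{cases}$$

*In case (I) the schemes are ordinary.*

*Proof* It suffices to consider large $n$. In case (I) we have $H=\infty$, so every node uses the accuracy $\varepsilon$. Its children form a nonrandom probability distribution with at most $(4/\varepsilon)^{k_{i+1}}$ atoms, determined by its history. Take $\varepsilon=4n^{-1/k}$.

In case (II), $H$ is constant, and we take $\varepsilon=Bn^{-1/(2\lambda)}$. In case (III), take $\varepsilon=B(\ln^\gamma n/n)^{1/(2\lambda)}$. Then $H=O(\ln n)$ uniformly in $B\ge1$. In both cases, (13) is at most $n$ if the constant $B$ is large enough. Theorem 2 and (12) finish the proof. □

## 6 Lower bound of the expected loss

We call an MSSPP a *test problem* if it has the following properties:

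- the vectors $\xi_2,\dots,\xi_M$ are independent and uniform on unit cubes;
- the feasible sets are fixed compact subsets of $[0,1]$, and $\mathcal X_M$ is a single point;
- the cost is continuous, and (c) holds everywhere with $K_i=1$.

Test problems satisfy (a)–(d).

**Definition 5** An *$n$-scenario method* knows the distribution and the feasible sets. It selects at most $n$ scenarios $\bar z_M$, and for each of them it receives the whole function $g_M(\cdot,\bar z_M)$. Each selection may depend on random numbers and on the earlier answers. The method then chooses $x_1$. Its later decisions may use full knowledge of the cost.

On test problems, the schemes of Theorem 3 are methods of this kind.

**Theorem 4** *There are $H_0\ge1$, depending only on $M$, and $c,\varepsilon_0>0$, depending only on $M$ and the $k_i$, with the following property. Let $H_0\le H\le\infty$ and $0<\varepsilon\le\varepsilon_0$, and put*

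$$h_1=\varepsilon,\qquad h_{i+1}=\max\big\{h_i,\,(h_i^2/H)^{1/(k_{i+1}+2)}\big\}.\tag{17}$$

*If $n\le c\prod_{i=2}^Mh_i^{-k_i}$, then every $n$-scenario method has expected loss at least $c\varepsilon$ on some test problem whose feasible sets are finite and have at most $e^H$ elements.*

*If moreover $H\le(1-\lambda)\ln(1/\varepsilon)$, the same holds for some test problem in which $\mathcal X_i=[0,1]$ and $G_i$ is $1$-Lipschitz in $x_i$ for all $i<M$.*

We first construct the problems, and then prove a lemma on the information that a method can collect about them.

*Parameters.* For $i<M$, put

$$r_i=\lceil1/h_{i+1}\rceil,\quad m_i=r_i^{k_{i+1}},\quad J_i=\frac{\min\{H,m_i\}}{64},\quad\tau_i=\sqrt{J_i/m_i},\quad A_i=\lfloor e^{J_i/36}\rfloor.$$

Further, let $b_M=h_M/12$ and $b_i=\tau_ib_{i+1}/(k_{i+1}+1)$. From (17),

$$h_i/h_{i+1}=\min\big\{1,(Hh_{i+1}^{k_{i+1}})^{1/2}\big\},\qquad h_i\le h_M\le\varepsilon^{1-\lambda}.\tag{18}$$

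Since $1/h_{i+1}\le r_i\le2/h_{i+1}$, the number $8\tau_i$ lies between $2^{-k_{i+1}/2}h_i/h_{i+1}$ and $h_i/h_{i+1}$. Hence, for some $c_1>0$ depending only on $M$ and the $k_i$,

$$\tau_i\le1/8,\qquad c_1h_i\le b_i\le h_i/12.\tag{19}$$

*The costs.* We use random functions $f(x_i,z_{i+1},\dots,x_{M-1},z_M)$, regarded as costs of problems starting at stage $i$. Write $\operatorname{val}f$ for the optimal value of such a problem. By backward induction, we define finitely supported laws $\mu_i^+$ and $\mu_i^-$ such that

$$b_i\le\pm\operatorname{val}f\le3b_i\quad\text{under }\mu_i^\pm.\tag{20}$$

Under $\mu_M^\pm$, the function is the constant $\pm2b_M$.

Let $i<M$. Divide the unit cube of $\mathbb R^{k_{i+1}}$ into $m_i$ equal cubes with centres $o_j$, and put

$$\psi_j(z)=(1-2r_i\|z-o_j\|_\infty)_+,\qquad\chi_y(x)=\big(1-|2A_ix-2y+1|\big)_+$$

for $1\le j\le m_i$ and $1\le y\le A_i$. The integral of $\psi_j$ is $1/((k_{i+1}+1)m_i)$. Let $\mathcal X_i$ be either $[0,1]$ or the set of the $A_i$ peaks of the functions $\chi_y$. The argument is the same for both choices.

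Given an array $(f_{y,j})$ of functions of stage $i+1$ and a constant $e_i$, define

$$f=3b_i+\sum_y\chi_y(x_i)\Big[e_i-3b_i+\sum_j\psi_j(z_{i+1})f_{y,j}\Big].\tag{21}$$

The products $\chi_y\psi_j$ are nonnegative, and at any point at most one of them is nonzero. So the cost-to-go after $z_{i+1}$ is obtained from (21) by replacing $f_{y,j}$ with $\operatorname{val}f_{y,j}$. The objective at stage $i$ is then

$$3b_i+\sum_y\chi_y(x_i)(W_y-3b_i),\qquad W_y=e_i+\frac1{(k_{i+1}+1)m_i}\sum_j\operatorname{val}f_{y,j}.\tag{22}$$

Let $\nu_\beta=\frac{1-\beta}2\mu_{i+1}^++\frac{1+\beta}2\mu_{i+1}^-$. Choose $e_i$ so that $W_y$ has mean $2b_i$ when its entries have law $\nu_0$. Then choose $\beta>0$ so that it has mean $-2b_i$ when they have law $\nu_\beta$. The means of $\operatorname{val}$ under $\mu_{i+1}^+$ and $\mu_{i+1}^-$ differ by at least $2b_{i+1}$, so

$$\beta\le4\tau_i\le1/2.\tag{23}$$

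Under $\mathbb P_0$, let all entries be independent with law $\nu_0$. Under $\mathbb P_y$, $y\ge1$, the entries of row $y$ have law $\nu_\beta$ instead. For $y\ge0$, let $\mathbb P_y^*$ be $\mathbb P_y$ conditioned on the event that each of $W_1,\dots,W_{A_i}$ is within $b_i$ of its $\mathbb P_y$-mean. The values of the entries lie in an interval of length $6b_{i+1}$. By Hoeffding's inequality, the total variation distance satisfies

$$d_{TV}(\mathbb P_y,\mathbb P_y^*)\le2A_ie^{-m_i\tau_i^2/18}\le2/A_i.\tag{24}$$

Let $\mu_i^+$ be the law of (21) under $\mathbb P_0^*$, and let $\mu_i^-$ be its law under $A_i^{-1}\sum_{y\ge1}\mathbb P_y^*$. In both cases all $|W_y|\le3b_i$, so $\operatorname{val}f=\min_yW_y$, and (20) follows.

Now take $g_M$ from the support of $\mu_1^-$. With $\bar x_{i-1}$ and $\bar z_i$ fixed, it equals a constant plus a multiple of a function from the support of $\mu_i^+$ or $\mu_i^-$, with a factor in $[0,1]$. Thus $g_i$ is Lipschitz in $z_{i+1}$ with constant $2r_i\cdot3b_{i+1}\le1$, and we have a test problem. By (22), (19) and (18), $G_i$ is Lipschitz in $x_i$ with constant

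$$2A_i\cdot6b_i\le e^H\varepsilon^{1-\lambda}.\tag{25}$$

*Queries.* A query to a function of stage $i$ is a list $(j_i,\dots,j_{M-1})$ of cubes. For $i=M$, the list is empty and the answer is the constant itself. For $i<M$, the answer consists of the answers of $f_{1,j_i},\dots,f_{A_i,j_i}$ to $(j_{i+1},\dots,j_{M-1})$. By (21), one answer determines $g_M(\cdot,\bar z_M)$ for all scenarios in the listed cubes. Hence an $n$-scenario method can be simulated with $n$ queries.

The *record* of an adaptive procedure is its sequence of queries and answers. For real $q\ge0$, let $\rho_i(q)$ be the largest total variation distance between the laws of the record under $\mu_i^+$ and $\mu_i^-$, over procedures making at most $q$ queries. By convexity, randomization does not increase this quantity.

**Lemma 4** *Let $i<M$, $J_i\ge36$, $q\ge0$ and $q'>0$, and put*

$$\Delta=\rho_{i+1}(q')+\frac q{m_iq'}+\frac1{J_i}.$$

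*Then $\rho_i(q)\le C\sqrt\Delta$. Moreover, if $y$ is uniform on $\{1,\dots,A_i\}$ and the array has law $\mathbb P_y^*$, then a procedure with at most $q$ queries guesses $y$ with probability at most $C\Delta$. Here $C$ is an absolute constant.*

*Proof of the Lemma* We drop the index $i$ from $A_i,m_i,J_i$ and write $\mu^\pm=\mu_{i+1}^\pm$. Since $J\ge36$, we have $\ln A\ge J/72$, and hence $A^{-1/2}\le144/J\le144\Delta$.

It suffices to consider a deterministic procedure. A possible record occurs exactly when each entry $f_{y,j}$ belongs to the set $B_{y,j}$ of functions giving the recorded answers. So the likelihood ratio of the record under $\mathbb P_y$ with respect to $\mathbb P_0$ is

$$\Lambda_y=\prod_j(1+\beta s_{y,j}),\qquad s_{y,j}=\frac{\mu^-(B_{y,j})-\mu^+(B_{y,j})}{\mu^-(B_{y,j})+\mu^+(B_{y,j})}\in[-1,1].$$

For $y\ne y'$, the product $\Lambda_y\Lambda_{y'}$ is the likelihood ratio obtained when both rows have law $\nu_\beta$. Consequently,

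$$\mathbb E_0\Lambda_y\Lambda_{y'}=1.\tag{26}$$

Fix $y$ and $j$, and write $s=s_{y,j}$. Let $\mathbb P'$ and $\mathbb P^\pm$ arise from $\mathbb P_y$ by changing the law of the single entry $f_{y,j}$ to $\nu_0$ and $\mu^\pm$, respectively. With respect to $\mathbb P'$, the record has density $1+\beta s$ under $\mathbb P_y$ and density $1\mp s$ under $\mathbb P^\pm$. Thus $\mathbb E's=0$ and $\mathbb E_ys=\beta\,\mathbb E's^2$.

Let $Q_j$ be the number of queries beginning with $j$. Stop the procedure just before this number would exceed $q'$. Records with $Q_j\le q'$ are not affected. With all other entries fixed, the stopped procedure makes at most $q'$ queries to $f_{y,j}$. It follows that

$$\mathbb E'\big[|s|\,1_{\{Q_j\le q'\}}\big]=\frac12\sum_{\omega:\,Q_j\le q'}|\mathbb P^+(\omega)-\mathbb P^-(\omega)|\le\rho_{i+1}(q'),$$

where $\omega$ runs through the records. Since $1+\beta s\ge1/2$, we get

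$$\mathbb E's^2\le\rho_{i+1}(q')+2\,\mathbb P_y(Q_j>q').$$

At most $q/q'$ indices $j$ have $Q_j>q'$. Summing over $j$ and using (23), we obtain

$$\mathbb E_y\ln\Lambda_y\le\beta\sum_j\mathbb E_ys_{y,j}\le\beta^2\big(m\rho_{i+1}(q')+2q/q'\big)\le32J\Delta.$$

The negative part satisfies $\mathbb E_y(\ln\Lambda_y)_-=\mathbb E_0[\Lambda_y(\ln\Lambda_y)_-]\le1$. Markov's inequality now gives

$$\theta:=\max_{y\ge1}\mathbb P_y(\Lambda_y>\sqrt A)\le\frac{2(32J\Delta+1)}{\ln A}\le C\Delta.$$

Put $Y=A^{-1}\sum_y\Lambda_y1_{\{\Lambda_y\le\sqrt A\}}$. Then $\mathbb E_0Y\ge1-\theta$, and $\mathbb E_0Y^2\le1+A^{-1/2}$ by (26). The distance between the laws of the record under $\mathbb P_0$ and $A^{-1}\sum_y\mathbb P_y$ is therefore

$$\mathbb E_0\Big(1-A^{-1}\sum_y\Lambda_y\Big)_+\le\big(\mathbb E_0(1-Y)^2\big)^{1/2}\le(2\theta+A^{-1/2})^{1/2}.$$

By (24), conditioning adds at most $4/A\le4A^{-1/4}$. This proves the first assertion.

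For a guess $\hat y$, we have $\mathbb P_y(\hat y=y)\le\theta+\sqrt A\,\mathbb P_0(\hat y=y)$. Averaging over $y$ and applying (24) bounds the probability of success by $\theta+A^{-1/2}+2/A\le C\Delta$. □

*Proof of the Theorem* Let $J_*\ge36$ be a constant to be chosen. Take $H_0=64J_*$, and define $\varepsilon_0$ by $\varepsilon_0^{-(1-\lambda)}=64J_*$. By (18), all $J_i\ge J_*$.

Put $q_M=1/2$ and $q_i=m_iq_{i+1}/J_*$. Then $\rho_M(q_M)=0$, because no query is allowed. Lemma 4 gives

$$\rho_i(q_i)\le C\big(\rho_{i+1}(q_{i+1})+2/J_*\big)^{1/2}.$$

The resulting bounds tend to zero as $J_*\to\infty$. We can thus fix $J_*$, depending only on $M$, such that $C(\rho_2(q_2)+2/J_*)\le1/2$. Note that

$$q_1\ge\tfrac12J_*^{1-M}\prod_{i=2}^Mh_i^{-k_i}.$$

Let $n\le q_1$. At stage $1$, choose $y$ uniformly and draw the cost according to $\mathbb P_y^*$. The decision $x_1$ makes at most one of the functions $\chi_{y'}$ positive, so it defines a guess of $y$. By Lemma 4, $\chi_y(x_1)=0$ with probability at least $1/2$. On this event, (22) gives $G_1(x_1,\xi_1)\ge b_1$, while $g_0\le-b_1$.

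By Lemma 1 and (19), the expected loss averaged over the cost is at least $b_1\ge c_1\varepsilon$. Hence it is at least this large for one of the costs. Finally, $A_i\le e^H$, and the last assertion of the Theorem follows from (25). □

**Corollary** *For all large $n$, every $n$-scenario method has worst-case expected loss at least*

$$c\,n^{-1/k},\qquad c\,n^{-1/2-1/\kappa},\qquad c\,(\ln^\gamma n/n)^{1/2+1/\kappa}$$

*over the test problems of case (I), of case (II) with $A\ge e^{H_0}$, and of case (III), respectively. Here $c>0$ depends only on $M$ and the $k_i$.*

*Proof* For $H=\infty$, all $h_i$ equal $\varepsilon$, and the product in Theorem 4 is $\varepsilon^{-k}$. This settles (I).

If $H\le\varepsilon^{-(1-\lambda)}$, then $H\le h_i^{-k_{i+1}}$ by (18). So the second term attains the maximum in (17) at every stage. By (12), $h_{i+1}^{-k_{i+1}-2\lambda_{i+1}}=(H/h_i^2)^{\lambda_i}$. Backward induction gives $\prod_{j>i}h_j^{-k_j}=H^{\gamma_i}h_i^{-2\lambda_i}$, and in particular

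$$\prod_{i=2}^Mh_i^{-k_i}=H^\gamma\varepsilon^{-2\lambda}.$$

For (II), take $H=H_0$ and $\varepsilon=c'n^{-1/(2\lambda)}$. For (III), take $\varepsilon=c'(\ln^\gamma n/n)^{1/(2\lambda)}$ and $H=(1-\lambda)\ln(1/\varepsilon)$. A $1$-Lipschitz objective on $[0,1]$ satisfies (III) for all $R\ge1$ and $0<\alpha\le1$. In both cases, Theorem 4 applies when $c'$ is small and $n$ is large. □

## 7 Conclusion

We have determined the worst-case order of the expected loss, as a function of the number of scenarios, under Šmíd's Lipschitz condition and a moment of order greater than one. The tails affect only the constants. With no restriction on the decisions, the order is $n^{-1/k}$, and neither randomization nor adaptation improves it. In cases (II) and (III), the exponent rises to $1/2+1/\kappa$, and the logarithmic factor in (III) is necessary.

These results concern a fixed number of stages, and our constants grow at least exponentially with it. Negative weights may destroy the convexity of the approximating problem, so the faster rates are not bounds on running time. The hard problem in the lower bound depends on $n$ and on the method. Smaller classes, such as costs that are Lipschitz in the whole history, may allow better rates.
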